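# Tight Bounds for Sparse Classifiers in Hyperdimensional Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperdimensional (HD) computing maps data to a high-dimensional space under a fixed encoding. One proposed benefit is that a few coordinates of the encoding may suffice for classification. For data with margin $\gamma$ in $\mathbb R^n$, Thomas, Dasgupta, and Rosing showed that $k$ coordinates of a random projection suffice at encoding dimension about $k\exp(n/(2k\gamma^2))$. We determine how far this can be improved. For $\gamma\le 1/8$ and $\ln n\le k\le n/3$, the optimal dimension is $k\sqrt{k/n}\,\gamma^{-(n-k)/k}$, up to an absolute constant factor. Random projection attains it, and no encoding, however nonlinear or discontinuous, does better. We also find the exponent, up to a constant factor, when the projections are quantized to any given number of levels. For one-bit projections, the original dependence on $1/\gamma^2$ is necessary.

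## 1. Introduction

Hyperdimensional (HD) computing represents an input $x$ by a long vector $\phi(x)$, usually of low precision, and learns by applying linear methods to that vector (Kanerva, 2009). The encoding is chosen before the task is known. It is therefore important to understand what a single encoding can do for many tasks.

Thomas, Dasgupta, and Rosing (2021) identified sparsity as one such benefit. Their Theorem 23 concerns two sets of unit vectors in $\mathbb R^n$ separated with margin $\gamma$. After a random linear projection to dimension $d$ of order

$$k\exp\left(\frac{n}{2k\gamma^2}\right),\tag{1}$$

the sets can be separated using only $k$ coordinates. This suggests using algorithms that exploit sparsity, such as Winnow (Littlestone, 1988). The theorem raises three questions:

1. How small can $d$ be if we may use any encoding whatsoever?
2. How close does random projection come to that limit?
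3. What changes when the projections are quantized, as they are in practice?

The first two questions have a common answer. Put

$$d_0=k\sqrt{k/n}\;\gamma^{-(n-k)/k}.$$

Every encoding needs $d\ge d_0/10$ (Theorem 3), and random projection succeeds with $d=O(d_0)$ (Theorem 6). For $n=300$, $k=100$ and $\gamma=0.1$, expression (1) is $100e^{150}$, while $d_0$ is about $5800$. The closest earlier result, due to Mulayoff and Michaeli (2019), covers only linear encodings and leaves a gap of order $n/k$.

For the third question, we show that with $q$ quantization levels the required dimension satisfies

$$\ln\frac dk=\Theta\left(\frac nk\ln\frac1\gamma+n\ln\Big(1+\frac1{kq^2\gamma^2}\Big)\right)$$

(Theorem 9). Thus the exponent in (1) is far from optimal for the real-valued encoding it describes, but has the right order for the sign encoding when $k\gamma^2\ge1$.

## 2. Sparse Classifiers on HD Representations

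We begin by fixing the model and collecting some elementary estimates.

### 2.1 Sparse Separation

Let $\mathcal S^{n-1}$ be the unit sphere of $\mathbb R^n$, and fix $\gamma\in(0,1)$. For $w\in\mathcal S^{n-1}$, define

$$\mathcal X_w^+=\{x\in\mathcal S^{n-1}:\langle w,x\rangle\ge\gamma\},\qquad \mathcal X_w^-=-\mathcal X_w^+.$$

Every data set that $w$ separates with margin $\gamma$ lies in these two caps. The caps are therefore the worst case, and our lower bounds concern this case.

**Definition 1. Sparse Separation.** *An encoding $\phi:\mathcal S^{n-1}\to\mathbb R^d$ $k$-separates $w$ if some affine function of at most $k$ coordinates of $\phi(x)$ is positive on $\mathcal X_w^+$ and negative on $\mathcal X_w^-$.*

Throughout, $1\le k<n$, $d\ge k$, and $r=n/k$. The matrix $\Phi\in\mathbb R^{d\times n}$ has independent rows $u_1,\dots,u_d$, uniform on $\mathcal S^{n-1}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We do not optimize them.

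### 2.2 Random Directions

Let $\beta_k(t)$ be the probability that a uniform point of $\mathcal S^{n-1}$ lies within distance $t$ of a fixed $k$-dimensional subspace. The following facts are standard, and proofs are included in the appendix.

**Lemma 2.** *(a) For $0<t\le1$, we have $\beta_k(t)\le(er)^{k/2}t^{n-k}$ and $\beta_1(t)\ge t^{n-1}/n$.*

*Now let $\psi$ be the angle between a uniform point of $\mathcal S^{m-1}$, $m\ge2$, and a fixed direction. Then:*

*(b) $\mathbb E\exp(\frac m4\cos^2\psi)\le\sqrt2$.*

*(c) For $s\ge1/\sqrt m$, we have $\mathbb P(s\le\cot\psi\le2s)\ge\frac15(1+4s^2)^{-m/2}$.*

## 3. Arbitrary Encodings

We first show what no encoding can do. The result places no restriction on continuity, precision, or the size of the classifier's weights.

**Theorem 3.** *Let $\phi:\mathcal S^{n-1}\to\mathbb R^d$ be any function. Under the uniform probability measure, the set of $w$ that $\phi$ $k$-separates has outer measure at most*

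$$\binom dk\beta_k(\gamma)\le\left(\frac{5d}{d_0}\right)^k.$$

For a linear encoding, $k$ coordinates can only serve directions close to the span of the corresponding rows. A nonlinear encoding has no such span. In its place we use the waist inequality of Gromov (2003), in the form for odd maps given by Akopyan and Karasev (2018, Theorem 4.1).

**Theorem 4. Waist of the Sphere.** *Let $f:\mathcal S^{n-1}\to\mathbb R^k$ be continuous and odd. For every $t>0$, the geodesic $t$-neighborhood of $f^{-1}(0)$ has measure at least that of the $t$-neighborhood of an equatorial sphere $\mathcal S^{n-k-1}$.*

It follows that a linear projection is exactly optimal among all choices of $k$ features.

**Lemma 5.** *For any function $\phi:\mathcal S^{n-1}\to\mathbb R^k$, the set $W$ of directions that $\phi$ $k$-separates has outer measure at most $\beta_k(\gamma)$. Equality holds for projection onto a $k$-dimensional subspace.*

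**Proof.** Fix $0<\epsilon<1-\gamma$. Choose a finite set $Y=-Y$ on the sphere such that every point of the sphere is at distance less than $\epsilon$ from $Y$. Define

$$f(x)=\sum_{y\in Y}\max\{0,\epsilon-\|x-y\|\}\,\big(\phi(y)-\phi(-y)\big).$$

This map is continuous and odd.

Let $w\in W$, and let $v$ be the linear part of its classifier. Suppose $\langle w,x\rangle\ge\gamma+\epsilon$. Every $y$ with positive weight then has $y\in\mathcal X_w^+$ and $-y\in\mathcal X_w^-$. Hence $\langle v,f(x)\rangle>0$, and in particular $f(x)\ne0$.

Thus $W$ is disjoint from the neighborhood of $f^{-1}(0)$ of radius $\arccos(\gamma+\epsilon)$. For a $k$-dimensional subspace $V$, the corresponding neighborhood of the equator $\mathcal S^{n-1}\cap V^\perp$ is $\{w:\operatorname{dist}(w,V)\ge\gamma+\epsilon\}$. By Theorem 4, $W$ has outer measure at most $\beta_k(\gamma+\epsilon)$. Now let $\epsilon\to0$.

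For equality, observe that

$$\|w-v\|<\gamma\quad\Longrightarrow\quad \langle v,\cdot\rangle\text{ is positive on }\mathcal X_w^+\text{ and negative on }\mathcal X_w^-.\tag{2}$$

So projection onto $V$ separates every $w$ with $\operatorname{dist}(w,V)<\gamma$. ∎

**Proof of Theorem 3.** Apply Lemma 5 to each set of $k$ coordinates and take a union bound. By Lemma 2(a),

$$\binom dk\beta_k(\gamma)\le(ed/k)^k(er)^{k/2}\gamma^{n-k}=(e^{3/2}d/d_0)^k.\qquad∎$$

An encoding that serves half of all directions must therefore have $d\ge d_0/10$. By averaging over $w$, the same holds for a random encoding that serves each fixed $w$ with probability $1/2$, provided success is a jointly measurable event. For $\gamma\le1/8$, this means that no encoding of dimension polynomial in $n$ admits classifiers with $o(n/\ln n)$ coordinates.

## 4. Random Projection Encodings

We next show that the encoding studied by Thomas et al. meets this bound.

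**Theorem 6.** *Let $\gamma\le1/8$, $\ln n\le k\le n/3$, and $0<\delta<1$. Fix $w$. If $d\ge Cd_0\ln(2/\delta)$, then $\phi(x)=\Phi x$ $k$-separates $w$ with probability at least $1-\delta$.*

### 4.1 Approximating the Separator

By (2), it suffices to find $k$ rows whose span passes close to $w$. We use the second moment method, varying both the rows and their coefficients.

For $0<\theta<1$, let $K$ be the double cone of vectors whose angle with $w$ has sine at most $\theta$. A standard Gaussian vector lies in $K$ with probability $p=\beta_1(\theta)$. For jointly Gaussian standard vectors $g,g'$ with cross-covariance $\rho I$, set

$$H(\rho)=\mathbb P(g\in K,\ g'\in K)/p^2.$$

We need two estimates, proved in the appendix.

**Lemma 7.** *For $0\le\rho<1$,*

$$H(\rho)\le\left(\frac{1+\rho}{1-\rho}\right)^{n/2}\quad\text{and}\quad H(\rho)\le en^3\left(\theta^2+\frac{(1-\theta^2)(1-\rho)}2\right)^{-(n-1)/2}.$$

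**Proof of Theorem 6.** The hypotheses imply $k\ge2$ and $n\ge6$. Set $\theta=\gamma(1-1/r)$ and $D=\lceil C_0d_0/k\rceil$, where $C_0$ is a large constant. We show that $kD$ rows succeed with probability at least $1/22$. Using $\lceil22\ln(1/\delta)\rceil$ independent blocks of rows then proves the theorem.

Rescaling rows does not change their spans, so we work with a standard Gaussian matrix $G\in\mathbb R^{kD\times n}$. Divide its rows into $k$ sections of size $D$.

Draw a $k$-sparse unit vector $v\in\mathbb R^{kD}$ as follows. Choose one index uniformly from each section. Draw $a$ uniformly from $[1,1.1]^k$, and place the entries of $\hat a=a/\|a\|$ at the chosen indices. Define

$$Z(G)=\mathbb P_v\big(G^\top v\in K,\ \|G^\top v\|\ge\sqrt n/2\big).$$

The length of a standard Gaussian vector is independent of its direction, and is at least $\sqrt n/2$ with probability at least $1/2$. Therefore

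$$\mathbb EZ\ge p/2,\qquad \mathbb EZ^2\le p^2\,\mathbb EH(\rho),$$

where $\rho=\langle v,v'\rangle$ for an independent copy $v'$.

Let $l=\alpha k$ be the number of sections in which $v$ and $v'$ choose the same index. It is binomial with parameters $k$ and $1/D$, and is independent of $T=\|\hat a-\hat a'\|$. Each product $\hat a_j\hat a_j'$ lies between $4/(5k)$ and $5/(4k)$, so

$$0\le\rho\le\tfrac54\alpha,\qquad 1-\rho\ge\tfrac12T^2+\tfrac45(1-\alpha).\tag{3}$$

*Small overlaps.* If $\alpha\le2/5$, then $\rho\le1/2$. On this range $(1+\rho)/(1-\rho)\le9^\rho$, since the left side is log-convex. Lemma 7 gives $H(\rho)\le3^{n\rho}\le4^{rl}$. These overlaps contribute at most

$$\mathbb E\,4^{rl}\le e^{\omega},\qquad\text{where }\omega=k4^r/D.$$

*Large overlaps.* Suppose $\alpha>2/5$, and put $A=\theta^2+\frac38(1-\alpha)$. Lemma 7, (3) and $\theta\le1/8$ give

$$H(\rho)\le en^3(A+T^2/5)^{-(n-1)/2}.$$

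Given $a'$, the event $T\le t$ confines $a$ to a cylinder of length $2\sqrt k$ and radius $2t\sqrt k$. Comparing volumes gives $\mathbb P(T\le t)\le C^kt^{k-1}$. Integration by parts now yields

$$\begin{aligned}\mathbb E(A+T^2/5)^{-(n-1)/2}&\le C^k\int_0^\infty(A+t^2/5)^{-(n-1)/2}(k-1)t^{k-2}\,dt\\&=C^k5^{(k-1)/2}A^{-(n-k)/2}\,\frac{\Gamma(\frac{k+1}2)\Gamma(\frac{n-k}2)}{\Gamma(\frac{n-1}2)}.\end{aligned}$$

By Stirling's formula, the ratio of Gamma functions is at most $C^k\sqrt n\,r^{-k/2}$. Since $n\le e^k$, fixed powers of $n$ can be absorbed into $C^k$.

Next, $A\ge\theta^{2\alpha}$ for $\alpha\in[2/5,1]$. Indeed, $\theta^{2\alpha}$ is convex in $\alpha$, equality holds at $\alpha=1$, and $\theta^{4/5}\le8^{-4/5}<9/40$. We also have $\theta^{-(r-1)}\le e\gamma^{-(r-1)}$. Together these give

$$\mathbb E[H(\rho)\mid l]\le C^kr^{-k/2}\gamma^{-(r-1)l}\le C^k(d_0/k)^l.$$

Overlap $l$ has probability at most $\binom klD^{-l}$. Large overlaps therefore contribute at most $(2C)^kC_0^{-2k/5}$, which is at most $1$ for large $C_0$.

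*Raising the probability.* By Cauchy–Schwarz,

$$\mathbb P(Z>0)\ge\frac1{4(e^\omega+1)}\ge\frac{e^{-\omega}}8.$$

If $\omega\le1$, this exceeds $1/22$, and we are done because $\theta<\gamma$.

Otherwise, the set $\mathcal A=\{Z>0\}$ has probability at least $e^{-4\omega}$. Gaussian concentration (Maurey, 1991) states that

$$\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(G,\mathcal A)\ge s)\le e^{-s^2/4},$$

with distance measured in the Frobenius norm. So with probability at least $1-e^{-\omega}$, some $G'\in\mathcal A$ is within $\sqrt{20\omega}$ of $G$.

For this $G'$ there are a $k$-sparse unit vector $v$ and a scalar $|t|\le2/\sqrt n$ with $\|w-tG'^\top v\|\le\theta$. Hence

$$\|w-tG^\top v\|\le\theta+\sqrt{80\omega/n}.$$

This is less than $\gamma$ provided $D>80r4^r\gamma^{-2}$. That holds for large $C_0$, because $D\ge C_0r^{-1/2}8^{r-3}\gamma^{-2}$. ∎

### 4.2 Discussion and Comparison with Prior Work

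For linear encodings, sparse separation amounts to sparse approximation of $w$ over a dictionary. Volume lower bounds for that problem are due to Akçakaya and Tarokh (2008) and Mulayoff and Michaeli (2019). In their average-case model, the latter authors obtain a lower bound of order $d_0$ and an upper bound of order $(n/k)d_0$. Theorem 3 extends the lower bound to all encodings, and Theorem 6 closes the gap in its range of parameters. Their model fixes $r$ and $\gamma$ and asks for success probability tending to one. Our proof gives this with a single block, since then $\omega\to\infty$.

Hatami, Hosseini, and Meng (2023) used the Borsuk–Ulam theorem to show that fewer than $n$ features cannot serve *all* directions. Our reduction to a continuous map follows their strategy. Their conclusion does not limit sparsity, because different directions may use different coordinates. Lemma 5 determines the exact *fraction* of directions that $k$ features can serve, which makes a union bound possible.

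The division into sections and the analysis by overlap come from sparse regression codes (Venkataramanan, Joseph, & Tatikonda, 2014). That work uses fixed coefficients and gives the leading term of $\ln(d/k)$ in a regime where $n/k\to\infty$. Averaging over coefficients gains the further factor $\gamma/\sqrt r$ needed to reach $d_0$. Strengthening a weak second moment bound by concentration is an idea of Frieze (1990).

## 5. Low-Precision Encodings

HD hardware stores few bits per coordinate, often only the sign. We now determine the effect on sparsity.

**Definition 8. Quantizer.** *A $q$-level quantizer is a function $Q:\mathbb R\to\mathbb R$ that is constant on each of at most $q$ intervals partitioning $\mathbb R$. The finite endpoints of these intervals are its thresholds.*

**Theorem 9.** *Let $\gamma\le1/8$, $1\le k\le n/3$ and $q\ge2$. Fix $w$, and put*

$$\Lambda=\frac nk\ln\frac1\gamma+n\ln\left(1+\frac1{kq^2\gamma^2}\right).$$

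*(a) Suppose that, with probability at least $1/2$, one can choose $k$ rows of $\Phi$ and a $q$-level quantizer for each so that the $k$ quantized projections determine the class of every point in $\mathcal X_w^+\cup\mathcal X_w^-$. Then $d\ge ke^{c\Lambda}$.*

*(b) There is a $q$-level quantizer $Q$, depending only on $k,q,\gamma$, such that for $d\ge ke^{C\Lambda}$ the coordinate-wise encoding $Q(\Phi x)$ $k$-separates $w$ with probability at least $1/2$. For $q=2$, it is the sign function.*

Part (a) allows any decision rule, and allows the quantizers to depend on both $\Phi$ and $w$. Part (b) uses a linear rule and one quantizer fixed in advance.

When $k\gamma^2\ge1$, the exponent has order

$$\frac nk\left(\ln\frac1\gamma+\frac1{q^2\gamma^2}\right).$$

Each extra bit of precision divides the second term by four. At about $\log_2(1/\gamma)$ bits, the exponent is within a constant factor of the best possible for any encoding.

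### 5.1 Necessary Dimension

We seek a point whose projections are all far from the thresholds. Moving it by $\pm\gamma w$ then changes its class without changing its encoding. The selected rows may be strongly correlated, so we need a statement that tolerates this.

**Lemma 10. Avoiding Thresholds.** *Let $b_1,\dots,b_k$ have norm at most one. Suppose that, for some $\nu>0$, the Gram determinant of $(b_j)_{j\in J}$ is at least $\nu^{|J|}$ for every $J$. Let $T_j\subset\mathbb R$ have at most $q$ elements, and let $t_j>0$. Then some $\xi\in\operatorname{span}(b_1,\dots,b_k)$ satisfies*

$$\operatorname{dist}(\langle b_j,\xi\rangle,T_j)\ge t_j\ \text{ for all }j,\qquad \|\xi\|^2\le\frac{4q^2}{\nu^2}\sum_jt_j^2.$$

**Proof.** We use the lemma of Bang (1951): given finitely many vectors $y_i$ and reals $m_i$, some signed sum $z=\sum_i\epsilon_iy_i$ satisfies $|\langle z,y_i\rangle-m_i|\ge\|y_i\|^2$ for all $i$. To see this, maximize $\|z\|^2-2\sum_i\epsilon_im_i$ over the signs and consider flipping one sign.

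We proceed by induction on $k$, taking $\xi=0$ when $k=0$. Let $B$ have rows $b_j$, and set $M=(I+B^\top B)^{-1/2}$. The vectors $Mb_j$ have Gram matrix $BB^\top(I+BB^\top)^{-1}\preceq I$. Since $\operatorname{tr}BB^\top\le k$, the AM–GM inequality gives $\det(I+BB^\top)\le2^k$. The Gram determinant of the $Mb_j$ is therefore at least $(\nu/2)^k$.

Starting from $J=\emptyset$, repeatedly add any index $i\notin J$ with

$$\operatorname{dist}\big(Mb_i,\operatorname{span}(Mb_j:j\in J)\big)^2<\nu/2.$$

The process cannot use all $k$ indices, since the product of these squared distances would then equal the Gram determinant. When it stops, let $h_i$, for $i\notin J$, be the component of $Mb_i$ orthogonal to that span. Then $\|h_i\|^2\ge\nu/2$.

Let $\xi_J$ be the solution for $J$ given by induction. Put $\lambda_i=t_i/\|h_i\|^2$. Apply Bang's lemma with one vector $\lambda_ih_i$ and one real $\lambda_i(\tau-\langle b_i,\xi_J\rangle)$ for each pair $i\notin J$, $\tau\in T_i$. We obtain $z=\sum_{i\notin J}z_ih_i$ with $|z_i|\le2qt_i/\nu$ and

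$$|\langle h_i,z\rangle+\langle b_i,\xi_J\rangle-\tau|\ge t_i\qquad(i\notin J,\ \tau\in T_i).$$

Take $\xi=\xi_J+Mz$. It lies in the span of the $b_j$, because $M$ preserves that span. We have $\langle b_j,Mz\rangle=0$ for $j\in J$ and $\langle b_i,Mz\rangle=\langle h_i,z\rangle$ for $i\notin J$. So all the distance conditions hold, and $Mz\perp\xi_J$.

Finally, the Gram matrix of the $h_i$ is at most $I$, so $\|Mz\|^2\le\|z\|^2\le\sum_iz_i^2$. Adding the inductive bound on $\|\xi_J\|^2$ completes the proof. ∎

**Proof of Theorem 9(a).** We bound the two terms of $\Lambda$ in turn.

*The first term.* The span of the chosen rows must be within $\gamma$ of $w$. Otherwise some $x\in\mathcal X_w^+$ is orthogonal to all of them, and $x$ and $-x$ have the same projections. Hence $\binom dk\beta_k(\gamma)\ge1/2$, and so $d\ge d_0/10$. Since $r\ge3$ and $\gamma\le1/8$, this gives

$$\ln(d/k)\ge\tfrac15r\ln(1/\gamma)\ge1.\tag{4}$$

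*Two properties of the rows.* Write $u_i=a_iw+b_i$ with $b_i\perp w$. Almost surely every $a_i$ is nonzero. Put $L=\ln(ed/k)$ and $\nu=e^{-12}d^{-6/n}$. By Lemma 2(b) and a union bound over at most $e^{kL}$ sets,

$$\sum_{i\in S}a_i^2\le16kL/n\quad\text{whenever }|S|=k,\tag{5}$$

except with probability at most $2^{k/2}e^{-3kL}<0.1$.

For $|J|\le k$, the Gram determinant of $(b_j)_{j\in J}$ is $\prod_jR_j^2$, where $R_j$ is the distance from $u_j$ to the span of $w$ and the earlier rows in $J$. Given those rows, Lemma 2(a) yields $\mathbb P(R_j\le t)\le e^{n/2}t^{2n/3}$ for $t\le1$. The conditional expectation of $R_j^{-n/3}$ is thus at most $1+e^{n/2}\le e^n$.

By Markov's inequality, the determinant is below $\nu^{|J|}$ with probability at most $(e^n\nu^{n/6})^{|J|}=(e^{-n}/d)^{|J|}$. The sum over all nonempty $J$ is at most $1/(e^n-1)<0.1$. So there is a realization of $\Phi$ in which (5) and all the determinant bounds hold, and some set $S$ of $k$ quantized rows determines the class.

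*The second term.* Apply Lemma 10 to $S$, with $T_j$ the thresholds and $t_j=2\gamma|a_j|$. The resulting $\xi$ has

$$\|\xi\|\le16q\gamma\sqrt{kL/n}\,/\nu.$$

Suppose this bound is at most $1/2$. Since $k+1<n$, we can choose $\zeta$, orthogonal to $w$ and the rows in $S$, so that $x^\pm=\xi+\zeta\pm\gamma w$ are unit vectors. These points lie in opposite classes. Their projections are $\langle b_j,\xi\rangle\pm\gamma a_j$, and the closed interval between these values contains no threshold. They therefore have the same quantized projections, a contradiction.

It follows that $y=L/n$ satisfies $y\ge\nu^2/(1024kq^2\gamma^2)$. Since $d\le e^{n+L}$, we have $\nu^2\ge e^{-36-12y}$. Thus, for some $c\le1$,

$$e^{13y}-1\ge ye^{12y}\ge\frac c{kq^2\gamma^2}.$$

By concavity of the logarithm, $13L\ge cn\ln(1+1/(kq^2\gamma^2))$. Inequality (4) gives $L\le2\ln(d/k)$, which completes the proof. ∎

### 5.2 Sufficient Dimension

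As in the argument of Thomas et al., we combine rows that are correlated with $w$. We need two further properties. The components orthogonal to $w$ must nearly cancel, and no input may have a large projection on many of them. The following lemma, proved in the appendix, provides both.

**Lemma 11. Selecting Rows.** *Let $4\le k\le n/3$, $2\le q\le1/\gamma$ and $s\ge1/\sqrt n$. Suppose $d\ge100k(1+4s^2)^{n/2}\gamma^{-28r}$. With probability at least $1/2$, there are at most $k$ rows*

$$u_j=\frac{s_jw+b_j}{\sqrt{1+s_j^2}},\qquad s_j\in[s,2s],\quad b_j\perp w,\quad\|b_j\|=1,$$

*and positive weights $\pi_j$ summing to one, such that*

$$\Big\|\sum_j\pi_jb_j\Big\|\le\frac3{q\sqrt k},\qquad\sum_j\pi_jb_jb_j^\top\preceq\frac{462}kI.$$

**Proof of Theorem 9(b).** If $k\le3$, use the sign of one row whose angle with $w$ has cotangent at least $2/\gamma$. This works by (2). By Lemma 2(c), each row qualifies with probability at least $e^{-C\Lambda}$, which settles this case.

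Now let $k\ge4$. We are free to use fewer levels. Replace $q$ by $\min\{q,\lfloor1/\gamma\rfloor\}$, and then by $2$ if the result is below $10^4$. This increases $\Lambda$ by at most a constant factor.

Put $\mu=10^4/q$ and $s=\mu/(\gamma\sqrt k)$. Lemma 11 applies when $d\ge ke^{C\Lambda}$. For a unit vector $x$, the numbers $z_j=\sqrt k\langle b_j,x\rangle$ then satisfy

$$\Big|\sum_j\pi_jz_j\Big|\le3/q,\qquad\sum_j\pi_jz_j^2\le462.\tag{6}$$

Let $y_j=\sqrt{k(1+s^2)}\,\langle u_j,x\rangle$ and $\kappa_j=\sqrt{(1+s^2)/(1+s_j^2)}\in[1/2,1]$. For $x\in\mathcal X_w^+$ we have $y_j\ge\kappa_j(\mu+z_j)$. We treat this class, since the other is symmetric.

If $q=2$, the indices with $y_j\le0$ have total weight at most $462/\mu^2<1/2$. Hence $\sum_j\pi_j\operatorname{sign}(y_j)>0$.

If $q\ge10^4$, put $N=\lfloor q/4\rfloor$. Define $Q_0(y)$ by rounding $y$ toward zero, first to the grid

$$\{0\}\cup\{\pm i/N,\ \pm N/i:1\le i\le N\},$$

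and then to a multiple of $1/N$. This function is odd, nondecreasing, and has at most $q$ levels. The first rounding has error at most $1/N$ for $|y|\le1$, and at most $2y^2/N$ otherwise. Consequently

$$|Q_0(y)-y|\le\frac2N(1+y^2)\le\frac{10}q(1+y^2).$$

Using monotonicity, (6), and $\mu\le1$,

$$\sum_j\frac{\pi_j}{\kappa_j}Q_0(y_j)\ge\sum_j\pi_j\Big(\mu+z_j-\frac{20}q(1+\mu^2+z_j^2)\Big)\ge\frac{10^4-3-9280}q>0.$$

So $Q(y)=Q_0(\sqrt{k(1+s^2)}\,y)$ is the required quantizer. ∎

The cost of the sign encoding comes from keeping only one bit of each projection. Other binary encodings can be exponentially smaller.

**Corollary 12.** *Let $\gamma\le1/8$ and $C\ln(1/\gamma)\le k\le n/3$. There is a random encoding into $\{\pm1\}^d$, with $d\le k\exp(Cr\ln^2(1/\gamma))$, that $k$-separates each fixed $w$ with probability at least $1/2$.*

**Proof.** Take $q=\lfloor1/\gamma\rfloor$. The quantizer above outputs either signs or multiples of $1/N$ in $[-N,N]$. Each output is therefore an affine function of $m=O(\ln(1/\gamma))$ binary digits. Store these digits, and apply Theorem 9(b) with sparsity $\lfloor k/m\rfloor$. ∎

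### 5.3 Discussion and Comparison with Prior Work

Work on one-bit embeddings (Jacques, Laska, Boufounos, & Baraniuk, 2013; Plan & Vershynin, 2014) bounds the number of random signs needed to preserve geometry when all of them are read. Theorem 9 concerns the best $k$ rows from a possibly exponential pool, and those rows need not resemble an independent sample.

Bang's lemma was devised for the plank problem. Its use to obtain square-sum bounds goes back to Nazarov (1997). Lemma 10 adds a change of metric and an induction, so that bounds on subdeterminants suffice. The selection procedure behind Lemma 11 is a variant of matching pursuit (Mallat & Zhang, 1993).

## 6. Conclusion

For sparse classification in the range studied here, real-valued random projection is optimal among all encodings up to a constant factor in the dimension. The cost of quantizing it is determined up to a constant factor in the exponent.

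Several questions remain. For general binary encodings, Theorem 3 and Corollary 12 place the optimal exponent between the orders $r\ln(1/\gamma)$ and $r\ln^2(1/\gamma)$, and we do not know the true order. Theorem 6 shows that a sparse classifier exists at dimension $O(d_0)$, but gives no efficient way to find it. Finally, our matching bounds do not cover $k>n/3$ or margins above $1/8$.

## Appendix A. Proofs of Selected Results

### A.1 Proof of Lemma 2

(a) Let $g$ be standard Gaussian, and let $g_\perp$ be its component orthogonal to the subspace. Put $F(g)=t^2\|g\|^2-\|g_\perp\|^2$, so that $\beta_k(t)=\mathbb P(F(g)\ge0)$. For $0\le\lambda<t^{-2}$,

$$\mathbb Ee^{\lambda F(g)/2}=(1-\lambda t^2)^{-k/2}\big(1+\lambda(1-t^2)\big)^{-(n-k)/2}.\tag{7}$$

With $\lambda=(1-1/r)/t^2$, this is at most $r^{k/2}\lambda^{-(n-k)/2}\le(er)^{k/2}t^{n-k}$.

For the lower bound, let $V_m$ be the volume of the unit $m$-ball. Each of the two caps counted by $\beta_1(t)$ projects onto an $(n-1)$-ball of radius $t$. The whole sphere has area $nV_n\le2nV_{n-1}$, so $\beta_1(t)\ge t^{n-1}/n$.

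(b) We have $\mathbb E\cos^{2j}\psi=(2j-1)!!/(m(m+2)\cdots(m+2j-2))$. The moments of $m\cos^2\psi$ are thus at most those of $X^2$ for a standard normal $X$, and $\mathbb Ee^{X^2/4}=\sqrt2$.

(c) The density of $\cot\psi$ is proportional to $(1+y^2)^{-m/2}$. The normalizing integral is at most $\int(1+my^2/2)^{-1}dy=\pi\sqrt{2/m}<5/\sqrt m$. Integrating over $[s,2s]$ gives the claim. ∎

### A.2 Proof of Lemma 7

Since $2\langle g,g'\rangle\le\|g\|^2+\|g'\|^2$, the joint density of $(g,g')$ is at most $((1+\rho)/(1-\rho))^{n/2}$ times that of two independent $\mathcal N(0,(1+\rho)I)$ vectors. The cone $K$ is invariant under scaling, so the first bound follows.

For the second, take $F$ from A.1 with the subspace $\mathbb Rw$ and $t=\theta$, so that $K=\{F\ge0\}$. The vectors $X=(g+g')/\sqrt{2(1+\rho)}$ and $Y=(g-g')/\sqrt{2(1-\rho)}$ are independent standard Gaussians, and

$$F(g)+F(g')=(1+\rho)\big(F(X)+\eta F(Y)\big),\qquad\eta=\frac{1-\rho}{1+\rho}.$$

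Put $\lambda=(1-1/n)/\theta^2$. For $0\le s\le1$, equation (7) gives

$$\mathbb Ee^{\lambda sF(X)/2}\le\sqrt{en}\;\theta^{n-1}\big(\theta^2+s(1-\theta^2)\big)^{-(n-1)/2}.$$

Apply this with $s=1$ and $s=\eta$. Markov's inequality yields

$$\mathbb P(g,g'\in K)\le en\,\theta^{2(n-1)}\big(\theta^2+\eta(1-\theta^2)\big)^{-(n-1)/2}.$$

The result follows from $p\ge\theta^{n-1}/n$ and $\eta\ge(1-\rho)/2$. ∎

### A.3 Proof of Lemma 11

Scan an infinite sequence of independent rows. Consider only those whose angle with $w$ has cotangent in $[s,2s]$. Their directions $b$ are independent and uniform on the unit sphere of $w^\perp$. We accept some of them with coefficients $c_j$, and maintain $v=\sum_jc_jb_j$. Let $h=\lfloor k/4\rfloor\ge k/7$, and define $\tau_0>0$ by $1+\tau_0^2=q^{2/h}$.

*First phase.* Accept a row, with coefficient $1$, whenever $\langle b,v\rangle\le0$. Stop after $h$ acceptances. At this point $\|v\|^2\le h$.

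*Second phase.* Repeat the following while $\|v\|>\sqrt h/q$. Put $\tau=\min\{\tau_0,1/\|v\|\}$ if $\|v\|>1$, and $\tau=\tau_0$ otherwise. Accept the next row for which the angle $\psi$ between $b$ and $-v$ has $\cot\psi\in[\tau,2\tau]$. Give it the coefficient $\|v\|\cos\psi$, which is at most $2$. The new sum $v'$ satisfies

$$\|v'\|^2=\|v\|^2\sin^2\psi\le\|v\|^2/(1+\tau^2).$$

A step with $\tau\ne\tau_0$ reduces $\|v\|^2$ by at least $1/2$, so there are at most $2h$ such steps. By the choice of $\tau_0$, there are at most $h$ other steps. The two phases accept at most $4h\le k$ rows.

*Length of the scan.* We always have $1/\sqrt h\le\tau\le\tau_0$, and so $1+4\tau^2\le q^{8/h}$. By Lemma 2(c), applied in dimensions $n$ and $n-1$, each scanned row is accepted with conditional probability at least

$$p_*=\tfrac1{25}(1+4s^2)^{-n/2}\gamma^{28r}.$$

The expected length of the scan is at most $k/p_*\le d/4$. It therefore ends within $d$ rows with probability at least $3/4$.

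*The operator bound.* In the second phase, write $b=-\hat v\cos\psi+\eta\sin\psi$, where hats denote normalization. Given the past, $\eta$ is uniform on the unit sphere of $\{w,v\}^\perp$. We have $\hat v'=\hat v\sin\psi+\eta\cos\psi$, so

$$bb^\top+\hat v'\hat v'^\top=\hat v\hat v^\top+\eta\eta^\top.$$

Set $\eta_j=b_j$ in the first phase. Telescoping gives $\sum_jb_jb_j^\top\preceq I+\sum_j\eta_j\eta_j^\top$.

Given the past, each $\eta_j$ is, up to sign, uniform on the unit sphere of a subspace of dimension at least $n-2$. For a fixed unit vector $x$, repeated use of Lemma 2(b) gives

$$\mathbb P\Big(\sum_j\langle\eta_j,x\rangle^2>16\Big)\le2^{k/2}e^{-4(n-2)}.$$

Take a union bound over a $1/4$-net of the sphere of size at most $9^n$. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net. Since $n\ge12$, we obtain $\sum_jb_jb_j^\top\preceq33I$ except with probability at most $e^{-n}$.

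Both events hold with probability at least $1/2$. Set $\pi_j=c_j/\sum_ic_i$. Since $\sum_ic_i\ge h$, we have $\pi_j\le14/k$, which gives the stated operator bound. Also $\|\sum_j\pi_jb_j\|\le1/(q\sqrt h)\le3/(q\sqrt k)$. ∎

## References

Akçakaya, M., & Tarokh, V. (2008). A frame construction and a universal distortion bound for sparse representations. *IEEE Transactions on Signal Processing, 56*.

Akopyan, A., & Karasev, R. (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

Bang, T. (1951). A solution of the "plank problem". *Proceedings of the American Mathematical Society, 2*.

Frieze, A. (1990). On the independence number of random graphs. *Discrete Mathematics, 81*.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis, 13*.

Hatami, H., Hosseini, K., & Meng, X. (2023). A Borsuk–Ulam lower bound for sign-rank and its applications. In *ACM Symposium on Theory of Computing*.

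Jacques, L., Laska, J., Boufounos, P., & Baraniuk, R. (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory, 59*.

Kanerva, P. (2009). Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors. *Cognitive Computation, 1*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*.

Mallat, S., & Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing, 41*.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis, 1*.

Mulayoff, R., & Michaeli, T. (2019). On the minimal overcompleteness allowing universal sparse representation. *IEEE Transactions on Information Theory, 65*. arXiv:1804.04897.

Nazarov, F. (1997). The Bang solution of the coefficient problem. *Algebra i Analiz, 9*.

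Plan, Y., & Vershynin, R. (2014). Dimension reduction by random hyperplane tessellations. *Discrete & Computational Geometry, 51*.

Thomas, A., Dasgupta, S., & Rosing, T. (2021). A theoretical perspective on hyperdimensional computing. *Journal of Artificial Intelligence Research, 72*. arXiv:2010.07426.

Venkataramanan, R., Joseph, A., & Tatikonda, S. (2014). Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Transactions on Information Theory, 60*.
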